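# Summed Saturations in Fully Distributed Nash Equilibrium Seeking: A Sharp One-Third Disturbance Limit for Players of Order Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Ding and Xu steer integrator-chain players to the Nash equilibrium of a strongly monotone game with Lipschitz gradients over a strongly connected digraph. Each control is a static sum of saturated linear functions of the player's state and of a reference generated by the network. This paper determines how far the robustness of that architecture can be improved. Consider a player of order $m$ with control limit $U$ and a measurable disturbance of amplitude $\delta$ added to its input. We prove that, whatever the number of terms and their coefficients, a sum of saturations can give an ultimate bound valid for all initial states only if $\delta<U/\min\{m,3\}$. Conversely, for every such $\delta$ we construct a sum whose asymptotic error is an arbitrarily small prescribed multiple of the asymptotic size of the disturbance. The threshold is thus exactly $U/3$ for all $m\ge3$, while the original controller requires $\delta<U/(2^m-1)$. The number of terms in the optimal construction is finite but is not estimated. A second construction uses $2m-2$ terms and handles every $\delta<U/(2m-1)$.

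## I. Introduction

Consensus-based Nash equilibrium seeking lets players reach an equilibrium by exchanging estimates with their neighbors [2]. Adaptive gains remove the need for global parameters [3], and saturated controls respect actuator limits [4]. Ye, Ding and Xu [1] obtained both properties for high-order integrators on directed graphs. In their strategy an adaptive network computes a reference, which each player follows through a sum of saturations with weights $\theta,\theta^2,\dots,\theta^m$, where $\theta<1/2$.

The game enters this sum only through its smallest term. It therefore commands an exponentially small share of the actuator, and an exponentially small disturbance can cancel it. Disturbances are a standard concern in games with dynamic players [5]–[7]. It is natural to ask whether this weakness comes from the choice of weights or from the summed form itself.

The theory of bounded feedback does not settle the question. One saturated linear function cannot globally stabilize three or more integrators, as shown by Fuller [8] and by Sussmann and Yang [9]. Nested saturations can [10]. So can the sums of Sussmann, Sontag and Yang [11], whose range of weights was enlarged in [12]. These sums use geometric weights, which again leave an exponentially small margin. Stronger robustness properties have been obtained with other architectures, including nested saturations [13], disturbance observers [14] and homogeneous feedback [15]. A sum of saturations is also a neural network with one hidden layer, and Sontag [16] found nonlinear plants whose stabilization needs a second layer. For integrator chains one layer does stabilize. To our knowledge, neither a nontrivial limit on its disturbance margin nor a sum with an order-independent margin was known.

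The contributions are as follows. They concern static feedback driven by the reference generator of [1], arbitrary initial states, and disturbances that enter with the control.

i) No sum of saturations tolerates the level $U/3$ when $m\ge3$. The proof extends the obstruction of [8], [9] from one saturation to any number of them.

ii) For every $m\ge3$, each level below $U/3$ is rejected by some finite sum. The design uses only the player's own data, so the strategy remains fully distributed.

iii) A sum of $2m-2$ saturations rejects any given level below $U/(2m-1)$.

iv) The exact thresholds for $m=1$ and $m=2$ are $U$ and $U/2$. With two layers of saturations, every level below $U$ can be rejected at every order.

## II. Problem Statement

There are $N>1$ players. Player $i$ has state $x_i=[y_i,\dot y_i,\dots,y_i^{(m_i-1)}]^T$ and dynamics
$$y_i^{(m_i)}=u_i+d_i,\qquad |u_i|\le U_i,\qquad |d_i|\le\delta_i, \tag{1}$$
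where $d_i$ is measurable and unknown. It minimizes $f_i(\mathbf y)$ over its action $y_i\in\mathbb R$. The assumptions are those of [1].

**Assumption 1.** Each $f_i$ is $C^1$, and $\nabla_if_i=\partial f_i/\partial y_i$ is globally Lipschitz.

**Assumption 2.** The map $\mathbf y\mapsto[\nabla_1f_1(\mathbf y),\dots,\nabla_Nf_N(\mathbf y)]^T$ is strongly monotone.

**Assumption 3.** The communication digraph, with weights $a_{ij}\ge0$ and $a_{ii}=0$, is strongly connected.

They are in force throughout, and they give a unique Nash equilibrium $\mathbf y^*$. The reference generator of [1] is
$$\begin{aligned}
&\dot\eta_i=-\nabla_if_i(\mathbf z_i),\qquad \dot z_{ij}=-(c_{ij}+\xi_{ij}^2)\xi_{ij},\qquad \dot c_{ij}=\xi_{ij}^2,\\
&\xi_{ij}=\sum\nolimits_{l}a_{il}(z_{ij}-z_{lj})+a_{ij}(z_{ij}-\eta_j),
\end{aligned}\tag{2}$$
with $\mathbf z_i=[z_{i1},\dots,z_{iN}]^T$, $\eta_i(0)=0$ and $c_{ij}(0)>0$.

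**Lemma 1** ([1, Lemma 3]). *Every solution of (2) is bounded, and $\eta_i(t)\to y_i^*$ for all $i$.*

System (2) does not involve the physical states, so the players can be studied separately. We fix a solution of (2) and one player, and drop the player index. From now on $x=[x_1,\dots,x_m]^T$ with $x_j=y^{(j-1)}$, and $x'=[x_2,\dots,x_m]^T$. Write $e_1=[1,0,\dots,0]^T$ and
$$\sigma(s)=\max\{-1,\min\{1,s\}\},\qquad \mathrm{sat}_H(s)=H\sigma(s/H),\qquad \|z\|_a=\limsup_{t\to\infty}|z(t)|.$$

**Definition 1.** A *sum of saturations* is a control
$$u=k(x-\eta(t)e_1),\qquad k(x)=\sum_{l=1}^r\alpha_l\,\sigma(w_l^Tx+\beta_l), \tag{3}$$
with any finite $r$, any $\alpha_l,\beta_l\in\mathbb R$ and any $w_l\in\mathbb R^m$. It is *admissible* if $\sup_x|k(x)|\le U$, and *centered* if all $\beta_l=0$.

**Definition 2.** Consider a feedback $u=k(x-\eta e_1)$. It *tolerates* the level $\delta\ge0$ if there is $R<\infty$ such that $\|y-y^*\|_a\le R$ for all initial states and all $|d|\le\delta$. It *rejects* the level $\delta$ *with gain* $\gamma$ if there is $\Gamma<\infty$ such that, for all initial states and all $|d|\le\delta$,
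$$\|y-y^*\|_a\le\gamma\|d\|_a,\qquad \|x-y^*e_1\|_a\le\Gamma\|d\|_a. \tag{4}$$

**Remark 1.** The impossibility results concern the weaker property, tolerance. The constructions achieve rejection, which includes exact convergence to the equilibrium when $d(t)\to0$. Since the initial state is arbitrary, admissibility is equivalent to the control constraint in (1). The controller of [1] is a centered sum with $r=m$. Controllers with additional states driven by $x$, such as disturbance observers, are outside the class (3).

## III. Main Results

### A. Limitation Analysis

For a sum (3), define
$$b=-\sum_{l:\,w_{l1}\ne0}\alpha_l\,\mathrm{sgn}(w_{l1}),\qquad g(x')=\sum_{l:\,w_{l1}=0}\alpha_l\,\sigma(w_l^Tx+\beta_l).$$
Since $\eta$ is bounded, there is $C\ge1$ such that, for all $t\ge 0$,
$$k(x-\eta(t)e_1)=g(x')-b\,\mathrm{sgn}(x_1)\quad\text{whenever } |x_1|\ge C(1+|x'|). \tag{5}$$
We call $b$ the *authority* of the sum. It is the part of the control that responds to the sign of a large action error. Letting $x_1\to\pm\infty$ shows that an admissible sum satisfies
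$$|g(x')|\le U-|b|\quad\text{for all }x'. \tag{6}$$

The first lemma bounds the authority from below. The second will be used to bound it from above.

**Lemma 2.** *If a sum of saturations tolerates $\delta\ge0$, then $b>\delta$.*

**Lemma 3.** *Let $F(t,x)$ be continuous, bounded, and globally Lipschitz in $x$. Suppose that one of the following holds for all $t\ge0$ on the region $|x_1|\ge C(1+|x'|)$:*

*(a) $m\ge3$ and $F(t,x)\,\mathrm{sgn}(x_1)\le-\kappa$ for a constant $\kappa>0$;*

*(b) $m=2$ and $F(t,x)=-b\,\mathrm{sgn}(x_1)+\mu\sigma(x_2)$ for constants $0<\mu<b$.*

*Then $y^{(m)}=F(t,x)$ has a solution with $y$ unbounded on $[0,\infty)$.*

The proofs are in Sections VII-A and VII-B.

**Theorem 1.** *If an admissible sum of saturations tolerates $\delta\ge0$, then $\delta<b\le U$, and*
$$b+\delta\le U\ \text{ if } m=2,\qquad 2b+\delta\le U\ \text{ if } m\ge3. \tag{7}$$
*In particular, $\delta<U/\min\{m,3\}$.*

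The proof is in Section VII-C.

**Remark 2.** The factor three has a simple reading. The terms that see the action must overcome the disturbance, which costs $\delta$. The other terms must be able to brake against those terms and the disturbance together, which costs $2\delta$. By (6), the two costs add. This holds for every game and graph satisfying Assumptions 1–3.

### B. Strategy Design

To approach $U/3$, a design cannot reserve a separate share of the actuator for each derivative. We therefore use the tent function
$$\tau_H(s)=2\,\mathrm{sat}_H(s)-\mathrm{sat}_{2H}(s).$$
It is odd and 1-Lipschitz, equals $s$ for $|s|\le H$, and vanishes for $|s|\ge2H$. It also satisfies $|\tau_H|\le H$ and $s\tau_H(s)\ge0$.

A tent gives no restoring force to a large intermediate variable, and none is needed. If that variable stays large, the action runs off in the same direction. The action term then pushes the variable back until its tent captures it.

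We use triangular coordinates of the type introduced in [10], [11]. For $\lambda_1,\dots,\lambda_m>0$ and $D=d/dt$, put
$$p_j=\lambda_j\prod_{i=j+1}^m(D+\lambda_i)\,D^{j-1}y,\qquad j=1,\dots,m. \tag{8}$$
Each $p_j$ is a linear function of $x_j,\dots,x_m$ with a positive coefficient on $x_j$. Hence $x\mapsto p$ is invertible.

*First design* ($m\ge3$). Choose $a$ and $b$ with
$$\delta<b,\qquad b+\delta<a,\qquad a+b<U, \tag{9}$$
which is possible exactly when $\delta<U/3$. Take $\lambda_1=\dots=\lambda_{m-1}=1$, $\lambda_m=K$ and $H_j=2^jU$. Define
$$k^\circ(x)=-\mathrm{sat}_b(p_1)-\mathrm{sat}_a\Big(p_m+\sum_{j=2}^{m-1}\tau_{H_j}(p_j)\Big). \tag{10}$$
This auxiliary feedback has two layers. Because the tents have compact support, it can be approximated by sums of saturations uniformly on all of $\mathbb R^m$. The controller is such an approximation.

*Second design* ($m\ge2$). Put $b=U/(2m-1)$ and $H=2b$, and define
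$$k(x)=-\mathrm{sat}_b(p_1)-\sum_{j=2}^{m-1}\tau_H(p_j)-\mathrm{sat}_H(p_m). \tag{11}$$
This is an admissible centered sum with $2m-2$ terms. Each $\lambda_j$ will be chosen small in terms of $\lambda_1,\dots,\lambda_{j-1}$, which reverses the ordering of time scales in [1].

### C. Convergence Analysis

The first design rests on two lemmas, proved in Sections VII-D and VII-E.

**Lemma 4.** *Let $m\ge3$, let (9) hold, and let $K>m2^{m+1}U/(a-b-\delta)$. Then (10) rejects $\delta$ with gain $1/K$.*

**Lemma 5.** *For every $\varepsilon>0$ there is a centered sum $k$ with authority $b$ such that*
$$|k(x)-k^\circ(x)|\le\varepsilon\min\{1,|x|\}\quad\text{for all }x\in\mathbb R^m.$$

**Remark 3.** It is known that one hidden layer approximates compactly supported continuous functions uniformly on the whole space [17], [18]. Our proof uses the same device of averaging ridge functions over directions. It is included because we need centered terms and a relative error at the origin.

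**Theorem 2.** *Let $m\ge3$, $0\le\delta<U/3$ and $\gamma>0$. There is an admissible centered sum of saturations that rejects $\delta$ with gain $\gamma$. Its authority can be any $b$ with $\delta<b$ and $2b+\delta<U$.*

**Theorem 3.** *Let $m\ge2$, $0\le\delta<U/(2m-1)$ and $\gamma>0$. There are $\lambda_1,\dots,\lambda_m>0$ for which (11) rejects $\delta$ with gain $\gamma$.*

The proofs are in Sections VII-F and VII-G.

**Remark 4.** All parameters can be chosen from the player's own $m$, $U$, $\delta$ and $\gamma$. No information on the game or the graph is used, and the players may have different orders. Neither theorem bounds the transient, and Theorem 2 does not bound the number of terms.

## IV. Discussions on the Presented Results

### A. First- and second-order players

Theorem 1 is also sharp at the two lowest orders.

**Corollary 1.** *Let $\gamma>0$ and let $K$ be sufficiently large. For $m=1$, the feedback $k=-\mathrm{sat}_U(Kx_1)$ rejects every $\delta<U$ with gain $\gamma$. For $m=2$, the feedback*
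$$k=-\mathrm{sat}_{U/2}(Kx_1+x_2)-\mathrm{sat}_{U/2}(Kx_2)$$
*rejects every $\delta<U/2$ with gain $\gamma$. Hence, for every $m\ge1$, some admissible sum tolerates $\delta$ if and only if $\delta<U/\min\{m,3\}$.*

The proof is in Section VII-H.

### B. Geometric weights

The controller analyzed in [1] is $k=-\sum_{j=1}^m\theta^j\,\mathrm{sat}_\Delta(\bar x_{m-j+1})$ with $0<\theta<1/2$. Here $\bar x$ is an invertible linear image of $x$, and only $\bar x_1$ involves $x_1$. Thus $b=\theta^m\Delta$ and $\sup|k|=\Delta\sum_{j=1}^m\theta^j$. Lemma 2 gives the following.

**Corollary 2.** *For $m\ge2$, an admissible controller of this form can tolerate $\delta$ only if*
$$\delta<\frac{U}{1+\theta^{-1}+\dots+\theta^{1-m}}<\frac{U}{2^m-1}.$$

In [1] the control limit is enforced through the sufficient condition $\sum_l|\alpha_l|\le U$. The sum (11) has $\sum_l|\alpha_l|=(8m-13)b$. Scaled down to meet this stricter condition, it still rejects any given level below $U/(8m-13)$.

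### C. Without disturbances

Taking $\delta=0$ in Theorems 1 and 2 gives a sharp statement in the exact setting of [1].

**Corollary 3.** *Let $m\ge3$ and $d\equiv0$. If an admissible sum gives $y\to y^*$ from every initial state, then $0<b\le U/2$. Every $b\in(0,U/2)$ is the authority of such a sum.*

A single centered saturation with positive authority has $b=\sup|k|$, so the obstruction of [8], [9] for $\sigma$ is a special case.

### D. Two layers of saturations

The limit $U/3$ comes from the summed form. The following variant of (10), in the spirit of the nested designs [10], [13], is included for comparison.

**Corollary 4.** *Let $m\ge2$ and $\delta<U$. With $\lambda_1=\dots=\lambda_{m-1}=1$ and $\lambda_m=K$ sufficiently large, the feedback*
$$-\mathrm{sat}_U\Big(p_m+\sum_{j=1}^{m-1}\mathrm{sat}_{2^{j+1}U}(p_j)\Big)$$
*rejects $\delta$ with gain $1/K$.*

The proof is in Section VII-I.

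## V. Numerical Example

The values below follow from the formulas, without simulation. The six-player example of [1] has $m=3$, $\theta=1/3$ and $\Delta=1$, so $U=13/27\approx0.481$. Its authority is $1/27\approx0.037$. Under the constant disturbance $d=0.04$, the motion $y=y(0)+0.08t$ solves the closed loop for every sufficiently large $y(0)$, since then $u=-(0.08+1)/27=-0.04$.

With the same $U$, take $b=13/135$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,50,1)$ in (11):
$$u=-\mathrm{sat}_b\big(50(x_1-\eta)+51x_2+x_3\big)-\tau_{2b}\big(50(x_2+x_3)\big)-\mathrm{sat}_{2b}(x_3).$$
For $m=3$, Section VII-G requires only $\lambda_3/\lambda_2<(b-\delta)/(8b)$. This controller therefore rejects $\delta=0.08$ with gain $1/50$. Longer sums reject any level below $13/81\approx0.160$, and no admissible sum tolerates $13/81$.

## VI. Conclusions

For static sums of saturations driven by the generator of [1], the disturbance threshold is exactly $U$, $U/2$ and $U/3$ for players of order one, two, and at least three. The exponential loss in the original controller is caused by its weights, while the factor three cannot be removed within the architecture. How many terms are needed to come within a given distance of $U/3$ remains open.

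## VII. Appendix

"Eventually" means for all sufficiently large $t$. Differential relations hold almost everywhere.

### A. Proof of Lemma 2

Let $n_l$ be the index of the first nonzero entry of $w_l$, with $n_l=\infty$ if $w_l=0$. For $2\le j\le m+1$ and $c\ge0$, define
$$\kappa_j(c)=\sum_{n_l<j}\alpha_l\,\mathrm{sgn}(w_{ln_l})+\sum_{n_l=j}\alpha_l\,\sigma(w_{lj}c+\beta_l)+\sum_{n_l>j}\alpha_l\,\sigma(\beta_l).$$
These functions are continuous, $\kappa_2(0)=g(0)-b$, and $\kappa_{m+1}$ is constant. For $j\le m$ and large $c$, we have $\kappa_j(c)=\kappa_{j+1}(0)$.

Along $y=ct^{j-1}/(j-1)!$ with $c>0$, the control (3) eventually equals $\kappa_j(c)$. Indeed, if $n_l<j$, the argument of the $l$th term is dominated by $w_{ln_l}x_{n_l}$, which diverges. The other arguments are constant. Note also that a solution defined for large $t$ extends back to $t=0$, because $k$ is globally Lipschitz.

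Suppose that $\kappa_2(0)\ge-\delta$. If also $\kappa_2(0)\le\delta$, then by (5) every sufficiently large constant $y$ is a solution with $d=-\kappa_2(0)$. This contradicts tolerance, so $\kappa_2(0)>\delta$.

Now let $2\le j\le m$ and $\kappa_j(0)>\delta$. If $\kappa_j(c)=\delta$ for some $c>0$, the unbounded polynomial above is eventually a solution with $d=-\delta$, which is excluded. By continuity, $\kappa_j(c)>\delta$ for all $c$, and so $\kappa_{j+1}(0)>\delta$.

By induction, $c=\kappa_{m+1}(0)$ is positive. Then $y=ct^m/m!$ is eventually a solution with $d=0$, a contradiction. Therefore $g(0)-b<-\delta$.

The same argument applies to $-y$, with reference $-\eta$ and feedback $-k(-x)$. It gives $-g(0)-b<-\delta$. Adding the two inequalities yields $b>\delta$. ∎

### B. Proof of Lemma 3

Let $|F|\le M$. In case (b) put $\kappa=b-\mu$, so that the inequality in (a) holds in both cases. For $\lambda>0$ define
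$$S(\lambda)=\Big\{x:\ x_1=0,\ \ \frac{\kappa}{2\,m!}\lambda^{m-i}\le x_{i+1}\le2M\lambda^{m-i}\ \text{ for }1\le i\le m-1\Big\}.$$

*Claim.* There is $\lambda_0>0$ with the following property. If $\lambda\ge\lambda_0$, $s\in\{1,-1\}$, and a solution has $s\,x(t_0)\in S(\lambda)$, then for some $\lambda'>0$,
$$-s\,x(t_0+\lambda')\in S(\lambda'),\qquad |x_2(t_0+\lambda')|\ge|x_2(t_0)|+1.$$

**Step 1: Rescaling.** Suppose the claim fails for solutions $y_n$, times $t_n$, signs $s_n$ and scales $\lambda_n\to\infty$. Put
$$Y_n(t)=s_n\lambda_n^{-m}y_n(t_n+\lambda_nt).$$
The initial derivatives are bounded and $|Y_n^{(m)}|\le M$. Hence a subsequence converges in $C^{m-1}$ on compact intervals to a function $Y$ with $Y^{(m-1)}$ Lipschitz. Moreover $Y(0)=0$, and $Y^{(i)}(0)>0$ for $1\le i\le m-1$.

On a compact interval where $Y>0$, the unscaled $|x_1|$ is at least a constant times $\lambda_n^m$, while $|x'|=O(\lambda_n^{m-1})$. The hypothesis therefore applies there for large $n$. In the limit, $\nu=-Y^{(m)}$ lies in $[\kappa,M]$ wherever $Y>0$. In particular, $Y$ has a first positive zero $T$.

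**Step 2: One excursion.** On $[0,T]$ write $Y=P-Q$, where
$$P(t)=\sum_{j=1}^{m-1}Y^{(j)}(0)\frac{t^j}{j!},\qquad Q(t)=\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}\nu(s)\,ds.$$
Let $1\le i\le m-1$ and $\pi_i=(m-1)!/(m-1-i)!$. Since $P(T)=Q(T)$,
$$-T^iY^{(i)}(T)=\big[T^iQ^{(i)}(T)-\pi_iQ(T)\big]+\big[\pi_iP(T)-T^iP^{(i)}(T)\big].$$
The first bracket equals
$$\int_0^T\frac{(T-s)^{m-1-i}\big(T^i-(T-s)^i\big)}{(m-1-i)!}\,\nu(s)\,ds\ \ge\ \frac{\kappa\,i\,T^m}{m\,(m-i)!}\ \ge\ \frac{\kappa T^m}{m!}.$$
The second bracket is nonnegative, because $P$ has nonnegative coefficients and degree at most $m-1$. For $i=1$ it is at least $(m-2)T\dot Y(0)$. Also $-Y^{(i)}(T)\le Q^{(i)}(T)$. Thus
$$\frac{\kappa}{m!}T^{m-i}\le-Y^{(i)}(T)\le MT^{m-i},\qquad -\dot Y(T)>(m-2)\dot Y(0). \tag{12}$$

In case (a), this gives $-\dot Y(T)>\dot Y(0)$. In case (b), $\nu=b-\mu$ while $Y$ rises and $\nu=b+\mu$ while it falls. Hence $\dot Y(T)^2/(b+\mu)=\dot Y(0)^2/(b-\mu)$, and again $-\dot Y(T)>\dot Y(0)$.

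**Step 3: Iteration.** The zero $T$ is simple, so $Y_n$ has zeros $T_n\to T$. The bounds in (12) lie strictly inside those defining $S$. Also $\lambda_n^{m-1}(-\dot Y_n(T_n)-\dot Y_n(0))\to\infty$. So $\lambda'=\lambda_nT_n$ has the claimed properties for large $n$. This contradiction proves the claim.

Start in some $S(\lambda)$ with $x_2(0)\ge2M\lambda_0^{m-1}$. This lower bound on $|x_2|$ forces the scale to be at least $\lambda_0$, and each application of the claim preserves it. The claim can therefore be applied indefinitely, and $\dot y$ is unbounded. Since $y^{(m)}$ is bounded, the Landau–Kolmogorov inequality shows that $y$ is unbounded. ∎

### C. Proof of Theorem 1

Lemma 2 and (6) give $\delta<b\le U$.

Let $m\ge3$ and suppose $2b+\delta>U$. Take $d=-\delta\sigma(x_1)$. On the region in (5),
$$(u+d)\,\mathrm{sgn}(x_1)\le(U-b)-b-\delta<0.$$
Lemma 3(a) gives an unbounded solution. Along it, $d$ is a continuous signal with $|d|\le\delta$, which contradicts tolerance.

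Let $m=2$ and suppose $\mu=b+\delta-U>0$. Then $\mu\le\delta<b$. Take $d=-g(x_2)+\mu\sigma(x_2)$, which satisfies $|d|\le\delta$ by (6). Lemma 3(b) gives the same contradiction.

This proves (7). Combining it with $\delta<b$ gives the last assertion. ∎

### D. Proof of Lemma 4

We begin with four observations that are shared by the remaining proofs.

*(R) Removal of the reference.* Our feedbacks are globally Lipschitz and $\eta\to y^*$. After $x$ is shifted by $y^*e_1$, the reference only adds to $d$ a signal that tends to zero. This leaves $\|d\|_a$ unchanged. All our conditions on $\delta$ are strict, so we may enlarge $\delta$ slightly, discard a finite time interval, and assume $\eta=y^*=0$.

*(C) Coordinates.* Put $v=u+d$. From (8), $\dot p_m=\lambda_mv$ and $\frac{d}{dt}(p_{j-1}/\lambda_{j-1}-p_j/\lambda_j)=p_j$. Hence
$$\dot p_j=\lambda_j\Big(\sum_{i>j}p_i+v\Big). \tag{13}$$

*(E) Escape.* If $p_j$ eventually exceeds a positive constant, then $p_i\to+\infty$ for every $i<j$. This follows by applying the second identity in (C) repeatedly.

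*(L) Linear regime.* Telescoping (8) gives $\sum_jp_j=\big(\prod_i(D+\lambda_i)-D^m\big)y$. If eventually $u=-\sum_jp_j$, then eventually $\prod_i(D+\lambda_i)y=d$. This is a cascade of stable first-order filters. So (4) holds with $\gamma=1/\prod_i\lambda_i$ and with $\Gamma$ depending only on the $\lambda_i$.

Now consider (10). For $2\le j\le m$ define
$$G_j=p_m+\sum_{i=j}^{m-1}\tau_{H_i}(p_i),\qquad B_j=\sum_{i=2}^{j-1}H_i=H_j-4U.$$
Put $G=G_2$, $e=d-\mathrm{sat}_b(p_1)$ and $\rho=a-b-\delta>0$. Then
$$v=-\mathrm{sat}_a(G)+e,\qquad |e|\le a-\rho,\qquad |v|\le2U,\qquad |G-G_j|\le B_j.$$
We prove by downward induction that eventually $|p_j|\le H_j$ for $j=m,\dots,2$.

If $p_m\ge a+B_m$, then $G\ge a$ and $\dot p_m\le-K\rho$. With the symmetric estimate, eventually $|p_m|\le a+B_m\le H_m$. Now let $2\le j\le m-1$, and assume the assertion for all indices above $j$.

**Step 1: A bound on $G_j$.** By (13), eventually $|\dot p_i|\le2^{m+1}U$ for $j\le i\le m-1$. The tents are 1-Lipschitz, so
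$$|\dot G_j-Kv|\le m2^{m+1}U<K\rho. \tag{14}$$
If $|G_j|\ge a+B_j$, then $v\,\mathrm{sgn}(G_j)\le-\rho$, and $|G_j|$ decreases at a uniform rate. Thus eventually $|G_j|\le a+B_j$.

**Step 2: Capture is permanent.** Eventually $\sum_{i>j}p_i=G_j-\tau_{H_j}(p_j)$. Therefore
$$\dot p_j=-\tau_{H_j}(p_j)+G_j+v,\qquad |G_j+v|\le a+B_j+2U\le H_j-U. \tag{15}$$
After some time, the interval $[-H_j,H_j]$ is thus forward invariant for $p_j$.

**Step 3: Capture occurs.** Otherwise, by symmetry, we may assume that eventually $p_j>H_j$. By (E), $p_i\to+\infty$ for all $i<j$. So eventually $G=G_j$ and $e=d-b$. Step 1 now applies with $B_j$ replaced by zero, and gives $|G|\le a$ eventually. Then $G_j+v=e$, and (15) yields $\dot p_j\le\delta-b<0$ for all large $t$. This contradicts $p_j>H_j$ and completes the induction.

**Step 4: The action.** Since $B_2=0$, eventually $|G|\le a$, and also $G=\sum_{i\ge2}p_i$. By (13), $\dot p_1=d-\mathrm{sat}_b(p_1)$. As $\delta<b$, eventually $|p_1|\le b$. Then $u=-\sum_jp_j$, and (L) applies. ∎

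### E. Proof of Lemma 5

**Step 1: Compactly supported pieces.** For $S\subseteq\{2,\dots,m-1\}$ define
$$F_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathrm{sat}_a\Big(p_m+\sum_{j\in T}\tau_{H_j}(p_j)\Big).$$
By inclusion–exclusion, $k^\circ=-\mathrm{sat}_b(p_1)-\sum_SF_S$. The term $F_\emptyset=\mathrm{sat}_a(p_m)$ is already a saturation.

For $S\ne\emptyset$, regard $F_S$ as a function of the $|S|+1$ variables $p_m$ and $p_j$, $j\in S$. If $|p_j|\ge2H_j$ for some $j\in S$, its terms cancel in pairs. If $|p_m|\ge a+\sum_{j\in S}H_j$, all its saturations are equal and their signs sum to zero. So $F_S$ has compact support in these variables. It is also continuous, odd, and linear near the origin.

It remains to approximate any such function $f$ on $\mathbb R^n$, $n\ge2$, by a centered sum, with error an arbitrarily small multiple of $\min\{1,|\zeta|\}$ at $\zeta\in\mathbb R^n$. The variables $p_2,\dots,p_m$ do not involve $x_1$, so the authority will remain $b$.

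**Step 2: An integral of ridge functions.** Convolution with a narrow even mollifier preserves oddness and compact support. It leaves $f$ unchanged on a fixed neighborhood of the origin and changes it uniformly little elsewhere. So we may assume that $f$ is smooth. Fourier inversion in polar coordinates then gives
$$f(\zeta)=\int_{S^{n-1}}h(\omega,\omega^T\zeta)\,d\omega,\qquad h(\omega,s)=\int_0^\infty A(r\omega)\,r^{n-1}\sin(rs)\,dr,$$
where $d\omega$ is normalized surface measure and $A$ is a real Schwartz function. The functions $h$ and $\partial_sh$ are bounded and continuous, and $h$ is odd in $s$. Integration by parts gives $|h(\omega,s)|\le C_0/(1+|s|)$ for a constant $C_0$.

**Step 3: Discretization.** Partition the sphere into finitely many cells of diameter at most $\varrho$, with measures $\nu_l$ and chosen points $\omega_l$. Put
$$f_\varrho(\zeta)=\sum_l\nu_l\,h(\omega_l,\omega_l^T\zeta).$$
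As $\varrho\to0$, $f_\varrho\to f$ in $C^1$ on every ball, and $f_\varrho(0)=f(0)=0$.

Let $|\zeta|\ge R$ and $\varrho\le\vartheta$. The cells with $|\omega_l^T\zeta|\le\vartheta|\zeta|$ lie in the band $|\omega^T\zeta|\le2\vartheta|\zeta|$, whose measure is $O(\vartheta)$. Hence
$$|f_\varrho(\zeta)|\le O(\vartheta)+C_0/(\vartheta R).$$
Choose $\vartheta$ small, then $R\ge1$ large and beyond the support of $f$, and then $\varrho$ small. This makes $|f_\varrho-f|$ an arbitrarily small multiple of $\min\{1,|\zeta|\}$ on all of $\mathbb R^n$.

Finally, replace each $h(\omega_l,\cdot)$ by its piecewise linear interpolant on a grid $0,\pm s_1,\dots,\pm s_J$, extended by constants. Since $h(\omega_l,\cdot)$ is $C^1$ and vanishes at infinity, a fine and long grid makes the error an arbitrarily small multiple of $\min\{1,|s|\}$. The interpolant is odd, so it is a linear combination of the functions $\sigma(s/s_j)$. ∎

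### F. Proof of Theorem 2

Given $b$ with $\delta<b$ and $2b+\delta<U$, choose $\delta'>\delta$ and $a$ so that (9) holds with $\delta'$. Take $K\ge2/\gamma$ large enough for Lemma 4 at level $\delta'$, and let $\Gamma$ be the resulting constant. Take $k$ from Lemma 5 with
$$\varepsilon<\min\{U-a-b,\ \delta'-\delta,\ 1/(2\Gamma)\}.$$
Then $|k|\le a+b+\varepsilon<U$, so $k$ is admissible.

By (R), assume $\eta=y^*=0$. A solution under $k$ and $d$ is a solution under $k^\circ$ and $d'=d+k(x)-k^\circ(x)$, where $|d'|\le\delta'$. Lemma 4 gives $\|x\|_a\le\Gamma\|d'\|_a$. Hence
$$\|d'\|_a\le\|d\|_a+\varepsilon\|x\|_a\le\|d\|_a+\tfrac12\|d'\|_a.$$
Thus $\|d'\|_a\le2\|d\|_a$. Lemma 4 now gives $\|y\|_a\le(2/K)\|d\|_a$ and $\|x\|_a\le2\Gamma\|d\|_a$. ∎

### G. Proof of Theorem 3

Use (R), and write (11) as $u=-\sum_jh_j(p_j)$. Note that $\delta<b$ and $b+\delta<H$. Put
$$E_n=d-\sum_{i=1}^nh_i(p_i),$$
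so that $|E_n|\le2U$. While $|p_i|\le H$ for all $i>n$, equation (13) reads
$$\dot p_i=\lambda_i\Big(\sum_{l=i+1}^np_l+E_n\Big),\qquad 1\le i\le n. \tag{16}$$

**Step 1: The lower tents have a bounded integral effect.** We show that there is $C_n$, independent of $\lambda_{n+1},\dots,\lambda_m$ and of the solution, such that
$$\Big|\int_IE_n\,dt\Big|\le(b+\delta)|I|+C_n \tag{17}$$
on every compact interval $I$ where (16) holds.

Let $2\le i<n$ and $q=n-i$, and let $\Delta$ here denote the forward difference with unit step. The free response of $p_i$ in (16) from time $t$ is a polynomial of degree at most $q$, with $q$th derivative $\lambda_i\cdots\lambda_{n-1}p_n(t)$. The forced response on $[t,t+q]$ is uniformly bounded. So, whenever $[t,t+q]\subseteq I$,
$$\Delta^qp_i(t)=\lambda_i\cdots\lambda_{n-1}\,p_n(t)+O(1).$$
Choose $L\ge2H$ so that, for all these $i$, the inequality $|p_n(t)|\ge L$ forces $\Delta^qp_i(t)$ to have the sign of $p_n(t)$ and modulus above $2H(q+1)!$.

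Let $I'\subseteq I$ be an interval on which $|p_n|\ge L$. Suppose that a progression $(t+\mathbb Z)\cap I'$ contains $q+1$ points where $|p_i|\le2H$. The polynomial $P$ of degree at most $q$ that interpolates $p_i$ there satisfies $|\Delta^qP|\le2H(q+1)!$, by Lagrange's formula. On the progression, $p_i-P$ then has $q+1$ zeros, while its $q$th difference has a strict constant sign. This contradicts the discrete Rolle theorem.

Each progression therefore contains at most $q$ such points. Integrating over $t$ modulo one shows that $\{t\in I':|p_i(t)|\le2H\}$ has measure at most $q$. Consequently, outside a subset of $I'$ of measure at most $m^2$, all tents in $E_n$ vanish and $|E_n|\le b+\delta$.

Between the first and last times in $I$ at which $|p_n|\le L$, if there are any, the integral of $E_n=\dot p_n/\lambda_n$ has modulus at most $2L/\lambda_n$. The rest of $I$ consists of at most two intervals of the type $I'$. This proves (17) with $C_n=2L/\lambda_n+4m^2U$. For $n\le2$ there is no exceptional set, and one may take $C_1=0$ and $C_2=4H/\lambda_2$.

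**Step 2: Capture.** Fix $\lambda_1>0$, and choose $\lambda_2,\dots,\lambda_m$ successively so that
$$\lambda_jC_{j-1}<H-b-\delta.$$
We show by downward induction that eventually $|p_j|\le H$ for $j=m,\dots,2$. Assume this for the indices above $j$, which is no assumption when $j=m$. After some time $t_0$,
$$\dot p_j=\lambda_j\big(-h_j(p_j)+E_{j-1}\big).$$

Suppose that $|p_j|\le b+\delta$ at some time after $t_0$. If $|p_j|$ later reached $H$, then up to symmetry there would be an interval $I$ on which $p_j$ goes from $b+\delta$ to $H$ and stays between these values. On $I$, (16) holds with $n=j-1$. So (17) gives
$$H-b-\delta=\lambda_j\int_I(E_{j-1}-p_j)\,dt\le\lambda_jC_{j-1},$$
contrary to the choice of $\lambda_j$. Thus $|p_j|<H$ from then on.

In the remaining case we may assume that $p_j>b+\delta$ for all $t>t_0$. By (E), eventually $E_{j-1}=d-b$. Since $h_j(p_j)\ge0$, we get $\dot p_j\le\lambda_j(\delta-b)<0$ for all large $t$, which is impossible.

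**Step 3: The action.** Eventually $\dot p_1=\lambda_1(d-\mathrm{sat}_b(p_1))$. Hence eventually $|p_1|\le b$, and (L) applies. Multiplying all $\lambda_j$ by a common factor only rescales time in the closed-loop equations (13), so the linear regime is still reached. A large factor makes $1/\prod_j\lambda_j\le\gamma$. ∎

### H. Proof of Corollary 1

Use (R). For $m=1$, eventually $|Kx_1|\le U$, and (L) gives the gain $1/K$.

For $m=2$, take $\lambda_1=1$ and $\lambda_2=K\ge1$, so that $p_1=Kx_1+x_2$ and $p_2=Kx_2$. Put $A=\mathrm{sat}_{U/2}(p_2)$, $B=\mathrm{sat}_{U/2}(p_1)$, $W=A^2+AB+B^2$ and
$$V=\frac{p_2^2}{2K}+\int_0^{p_1}\mathrm{sat}_{U/2}(s)\,ds.$$
Since $|d|<U/2$, we have $(p_2-A)(d-A)\le0$. By (13),
$$\dot V=p_2(d-A)+B(d-A-B)\le(A+B)d-W.$$
With $s=\max\{|A|,|B|\}$, we have $W\ge s|A+B|$ and $W\ge3s^2/4$. So $\dot V\le-(1-|d|/s)W$ for $s>0$.

Fix $r$ with $\|d\|_a<r<U/2$. For large $t$, $V$ decreases at a uniform rate outside the square $|p_1|,|p_2|\le r$. On that square $V\le r^2$, so eventually $V\le r^2$. The integral in $V$ is at least $r|p_1|-r^2/2$. Hence eventually $|p_1|\le3r/2$ and $|p_2|\le\sqrt{2K}\,r$.

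Let $r$ decrease to $\|d\|_a$ and use $(D+K)y=p_1$. This gives (4) with gain $3/(2K)$. The final assertion follows from Theorems 1 and 2. ∎

### I. Proof of Corollary 4

Follow Section VII-D with $a=U$, $e=d$, $\rho=U-\delta$ and $H_j=2^{j+1}U$. Replace the tents by saturations and start the sums at index one. Then $G=G_1$, and $B_j=\sum_{i<j}H_i=H_j-4U$ as before.

For $K>m2^{m+2}U/\rho$, the bound on $p_m$ and Step 1 hold, with the constant in (14) doubled. Equation (15) becomes
$$\dot p_j=-\mathrm{sat}_{H_j}(p_j)+G_j+v,\qquad |G_j+v|\le H_j-U.$$
This directly gives $|p_j|\le H_j$ eventually, for $j=m-1,\dots,1$. Since $B_1=0$, eventually $|G|\le U$. Then $u=-\sum_jp_j$, and (L) applies. ∎

## References

[1] M. Ye, L. Ding and S. Xu, "Fully distributed Nash equilibrium seeking for high-order players with bounded controls and directed graphs," arXiv:2108.06573, 2021.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Automatic Control*, vol. 62, no. 9, pp. 4811–4818, 2017.

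[3] M. Ye and G. Hu, "Adaptive approaches for fully distributed Nash equilibrium seeking in networked games," *Automatica*, vol. 129, 109661, 2021.

[4] M. Ye, "Distributed Nash equilibrium seeking for games in systems with bounded control inputs," *IEEE Trans. Automatic Control*, vol. 66, no. 8, pp. 3833–3839, 2021.

[5] A. R. Romano and L. Pavel, "Dynamic NE seeking for multi-integrator networked agents with disturbance rejection," *IEEE Trans. Control of Network Systems*, vol. 7, no. 1, pp. 129–139, 2020.

[6] X. Ai and L. Wang, "Distributed adaptive Nash equilibrium seeking and disturbance rejection for noncooperative games of high-order nonlinear systems with input saturation and input delay," *Int. J. Robust and Nonlinear Control*, vol. 31, pp. 2827–2846, 2021.

[7] J. Huang, "Distributed Nash equilibrium seeking for a class of uncertain nonlinear systems subject to bounded disturbances," arXiv:2411.01187, 2024.

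[8] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *Int. J. Control*, vol. 10, no. 4, pp. 457–480, 1969.

[9] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," *IEEE Conf. Decision and Control*, 1991.

[10] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems & Control Letters*, vol. 18, pp. 165–171, 1992.

[11] H. J. Sussmann, E. D. Sontag and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Automatic Control*, vol. 39, no. 12, pp. 2411–2425, 1994.

[12] N. Marchand and A. Hably, "Global stabilization of multiple integrators with bounded controls," *Automatica*, vol. 41, no. 12, pp. 2147–2152, 2005.

[13] S. Gayaka, L. Lu and B. Yao, "Global stabilization of a chain of integrators with input saturation and disturbances: A new approach," *Automatica*, vol. 48, no. 7, pp. 1389–1396, 2012.

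[14] S. Ding and W. X. Zheng, "Robust control of multiple integrators subject to input saturation and disturbance," *Int. J. Control*, vol. 88, no. 4, 2015.

[15] Y. Chitour, M. Harmouche and S. Laghrouche, "$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design," arXiv:1411.6262, 2014.

[16] E. D. Sontag, "Feedback stabilization using two-hidden-layer nets," *IEEE Trans. Neural Networks*, vol. 3, no. 6, pp. 981–990, 1992.

[17] Y. Ito, "Approximation of continuous functions on $\mathbb R^d$ by linear combinations of shifted rotations of a sigmoid function with and without scaling," *Neural Networks*, vol. 5, no. 1, pp. 105–115, 1992.

[18] T. D. H. van Nuland, "Noncompact uniform universal approximation," *Neural Networks*, vol. 173, 106181, 2024.
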